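# Sharp Power-Concavity Thresholds for Non-Local Extremum Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-local extremum seeking ascends the average of an objective function over a ball. Such an average can remove local maxima, but it can also create them. We study this effect for objective functions $J=V^{-p}$ on $\mathbb R^n$, $n\ge2$, where $V$ is positive, convex, and coercive. For $p\ge n-\frac12$ and every radius, we prove that each stationary point of the ball average on a closed convex set maximizes the average on that set. The Borell–Brascamp–Lieb inequality only covers $p\ge n$. No bounded averaging density with decay $O(|\xi|^{-n-1})$ does better: for $p<n-\frac12$, each one produces arbitrarily poor local maxima for a suitable $J$ and a suitable convex constraint. Without constraints, there is a second threshold. For $p>n-1$, every critical value of the ball average is at least a fraction of the maximum that depends only on $n$ and $p$. For $p<n-1$, none of these densities admits such a bound. The unconstrained case $p=n-1$ remains open.

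## 1 Introduction

Extremum seeking control optimizes an unknown function from measurements of its values. In the classical analysis, the dither amplitude is small and the closed-loop system approximates the gradient flow of the objective function [7]. A large amplitude is attractive when there are local extrema, because the controller then responds to the shape of the function in a whole neighborhood of the current state.

Two recent papers make this precise in several variables. Suttner, Ebenbauer, and Dashkovskiy [13] use a spherical dither and the divergence theorem to follow the gradient of the average over a ball. Williams [14] obtains the gradients of other kernel averages from rationally independent frequencies. In both papers, the stability theorem rests on an assumption about the *averaged* function. As pointed out in [13, Remark 2], this assumption is hard to check, and averaging need not reduce the number of local extrema. One would like to know at least when averaging does no harm to a function with a single peak, and whether some kernel is safer than the ball.

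In one variable, convolution with a log-concave kernel preserves unimodality by a theorem of Ibragimov [6]; see [10] for extremum seeking with quasi-convex costs. In several variables, central symmetry preserves monotonicity along rays [1], but convexity of superlevel sets can be lost [12], and smoothing can create new maxima [8]. The standard positive result is the Borell–Brascamp–Lieb inequality [2], [3]. It shows that the average of $V^{-p}$ over the translates of a convex body is quasi-concave if $V$ is convex and $p\ge n$. The same range appears in the recent study of such averages in [11, Proposition 3.5]. Dancs and Uhrin [5] have inequalities for $n-1\le p\le n$, but these involve maximal hyperplane sections and do not give quasi-concavity of the average.

In the present paper, we show that the ball gains exactly half a dimension. Its averages are quasi-concave, with no undesired stationary points, for all $p\ge n-\frac12$. We also show that no bounded kernel with decay $O(|\xi|^{-n-1})$ preserves quasi-concavity for a smaller exponent. For comparison, the exact threshold is $n$ for the cube and $3n/2$ for the kernel of the sinusoidal design in [14], while no finite exponent suffices for the Gaussian. In the absence of constraints, we prove that the ball gives a constant-factor guarantee for $p>n-1$, and that none of these kernels does so for $p<n-1$.

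The positive results rest on the localization lemma of Lovász and Simonovits [9], combined with an inequality for the chords that two balls cut from a line. Localization was applied to the same function classes by Chandrasekaran, Deshpande, and Vempala [4], who found the threshold $n-1$ for an isoperimetric inequality. Our unconstrained counterexample adapts the widening cone that they use to prove sharpness.

Section 2 introduces the function classes and explains where the exponent $n-\frac12$ comes from. Section 3 recalls the control law of [13]. The main results are in Section 4, and the examples that prove their sharpness are in Section 5. The proof of the key estimate is in the Appendix.

## 2 Problem statement and underlying idea

Let $n\ge2$ and put $m:=n-1$. We write $B(z,r)$ for the closed Euclidean ball with center $z$ and radius $r$, and $\mathbb B:=B(0,1)$.

For $p>0$, let $\mathcal J_p$ be the class of all functions $J=V^{-p}$, where $V\colon\mathbb R^n\to(0,\infty)$ is convex and $V(x)\to\infty$ as $|x|\to\infty$. A typical member is the field
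$$J(x)=(1+x^\top Qx)^{-p/2}\tag{1}$$
of an anisotropic source, where $Q$ is positive definite.

Every $J\in\mathcal J_p$ is locally Lipschitz and vanishes at infinity. It is *quasi-concave*, which means that its superlevel sets are convex, and all its local maximizers are global. The classes are invariant under invertible affine changes of variables and under multiplication by positive constants. They are nested:
$$\mathcal J_{p'}\subset\mathcal J_p\qquad\text{for }p'\ge p.\tag{2}$$

For $a>0$, the averaged objective function of [13] and its gradient are
$$\bar J_a(x):=\frac1{\operatorname{vol}(\mathbb B)}\int_{\mathbb B}J(x+a\xi)\,d\xi,\qquad
\nabla\bar J_a(x)=\frac1{a\operatorname{vol}(\mathbb B)}\int_{\partial\mathbb B}J(x+as)\,s\,ds,\tag{3}$$
where $ds$ denotes surface measure. The second formula is the divergence theorem for smooth $J$, and it extends to continuous $J$ by approximation.

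To compare the ball with other choices, we call a probability density $\kappa$ on $\mathbb R^n$ a *kernel* if $(1+|\xi|)^{n+1}\kappa(\xi)$ is bounded. This includes Gaussians and all bounded densities with compact support. We set
$$\bar J^\kappa(x):=\int_{\mathbb R^n}J(x+\xi)\,\kappa(\xi)\,d\xi .$$
For $J\in\mathcal J_p$, this function is positive and continuous, and it vanishes at infinity.

The center $x$ may be confined to a nonempty closed convex set $C$. We call $x\in C$ a *stationary point* of $\bar J_a$ on $C$ if $\nabla\bar J_a(x)\cdot(z-x)\le0$ for every $z\in C$. For $C=\mathbb R^n$, these are the critical points. The next definition describes a strong form of failure.

**Definition 1.** Let $0<\varepsilon<1$. A point $x\in C$ is an *$\varepsilon$-trap* of $F=\bar J^\kappa$ on $C$ if it maximizes $F$ over a relatively open set $O\subset C$ containing $x$, and

- $F\le\varepsilon F(x)$ on the boundary of $O$ relative to $C$,
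- $F(x)\le\varepsilon\max_CF$.

Thus, a trap is a poor local maximizer which is surrounded by a deep valley. A quasi-concave function has no traps.

The following heuristic indicates what to expect. Write $x=(t,y)\in\mathbb R\times\mathbb R^m$, let $p=m+q$ with $q>0$, and stretch the field (1) along the $t$-axis while compressing it in the other directions. Its mass per unit length is proportional to $(\delta^2+t^2)^{-q/2}$ for some $\delta>0$. The unit ball centered at $(t,y)$ cuts a chord of length $2\sqrt{1-|y|^2}$ from the axis. Hence the ball average is nearly proportional to
$$(\delta^2+t^2)^{-q/2}\sqrt{(1-|y|^2)_+}\,.\tag{4}$$
The superlevel sets of (4) have the form $\sqrt{\delta^2+t^2}\le K(1-|y|^2)_+^{1/(2q)}$. They are convex for $q\ge\frac12$. For $q<\frac12$ and large $K$, they are not convex near $|y|=1$. We will see that these thin fields are the worst case, and that every kernel has a direction in which it behaves at least as badly as the ball.

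One elementary fact will be used twice. If $V>0$ is convex and $\ell>0$ is concave on a convex set, and if $0\le\alpha<p$, then
$$(\ell^\alpha V^{-p})^{-1/(p-\alpha)}\quad\text{is convex.}\tag{5}$$
Indeed, this function equals $V^\vartheta\ell^{1-\vartheta}$ with $\vartheta=p/(p-\alpha)\ge1$. The map $(v,l)\mapsto v^\vartheta l^{1-\vartheta}$ on $(0,\infty)^2$ is convex, increasing in $v$, and nonincreasing in $l$.

## 3 Control law and closed-loop system

For the single integrator $\dot x=u$, the control law of [13] with exact measurements is
$$u=a\omega\,\dot U_k(\omega t)+(J(x)-\eta)\,b\,v_k(\omega t),\qquad \dot\eta=h\,(J(x)-\eta).$$
Here $a,b,h,\omega>0$, the $U_k$ are explicit periodic curves which fill $\partial\mathbb B$ as $k\to\infty$, and $v_k$ is $U_k$ multiplied by a scalar weight. The center of the dither motion is $\tilde x(t):=x(t)-aU_k(\omega t)$. The analysis in [13] uses the following condition for two levels $l_0<l_*$.

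**Assumption 1** ([13]). The set $\{\bar J_a\ge l_0\}$ is compact, and $\nabla\bar J_a(x)\ne0$ whenever $l_0\le\bar J_a(x)<l_*$.

Suppose that $J$ is smooth and that Assumption 1 holds. Fix $\varepsilon>0$ and a bound on the initial filter state. Then, by [13, Theorem 1], for all sufficiently large $\omega$ and $k$, every solution with $\bar J_a(\tilde x(t_0))\ge l_0$ satisfies
$$\liminf_{t\to\infty}\bar J_a(\tilde x(t))\ge l_*-\varepsilon.\tag{6}$$
We use this result only to translate our theorems into a statement about the closed-loop system.

## 4 Main results

Both positive results follow from one estimate. It says that if the gradient does not point toward $z$, then a ball of a certain radius around $z$ cannot carry much mass. For a given $J$, write $\mu(E):=\int_EJ(x)\,dx$.

**Proposition 1.** *Let $0<q\le\frac12$, let $r:=2\sqrt{q(1-q)}$, and let $J\in\mathcal J_{m+q}$. Put $\chi:=0$ if $q=\frac12$ and $\chi:=2$ otherwise. If $z\in\mathbb R^n$ satisfies $z\cdot\nabla\bar J_1(0)\le0$, then*
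$$\mu(B(z,r))\le\mu(\mathbb B)+\chi\int_{\partial\mathbb B}J(s)\,ds.\tag{7}$$

The proof is given in the Appendix. Notice that $r=1$ for $q=\frac12$.

**Theorem 1** (threshold with constraints).

*(a) Let $p\ge n-\frac12$, $J\in\mathcal J_p$, and $a>0$. Then, for all $x,z\in\mathbb R^n$,*
$$\bar J_a(z)>\bar J_a(x)\quad\Longrightarrow\quad\nabla\bar J_a(x)\cdot(z-x)>0.\tag{8}$$
*In particular, $\bar J_a$ is quasi-concave, and every stationary point of $\bar J_a$ on a closed convex set maximizes $\bar J_a$ on that set.*

*(b) Let $0<p<n-\frac12$. For every kernel $\kappa$ and every $\varepsilon\in(0,1)$, there are $J\in\mathcal J_p$ and a line segment $C$ such that $\bar J^\kappa$ has an $\varepsilon$-trap on $C$. If $p>n-1$, then $J$ can be taken of the form (1). For the ball average, one can take a half-space instead of a segment.*

*Proof of (a).* By (2) and affine invariance, we may assume that $p=n-\frac12$, $a=1$, and $x=0$. Then (8) is the contrapositive of Proposition 1 with $q=\frac12$. The assertion about stationary points follows directly from (8).

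If $\bar J_a$ were not quasi-concave, then its restriction to some segment would have an interior minimum below the values at both ends. The derivative along the segment vanishes there, which contradicts (8). ∎

Part (b) is proved in Section 5.2.

**Theorem 2** (threshold without constraints).

*(a) Let $p=n-1+q$ with $0<q<\frac12$, let $J\in\mathcal J_p$, and let $a>0$. Then every critical point $x$ of $\bar J_a$ satisfies*
$$\bar J_a(x)\ge c_{n,p}\max\bar J_a,\qquad c_{n,p}:=\frac{\big(4q(1-q)\big)^{n/2}}{2n+1}.$$

*(b) Let $0<p<n-1$. For every kernel $\kappa$ and every $\varepsilon\in(0,1)$, there is a real-analytic $J\in\mathcal J_p$ with exactly one critical point such that $\bar J^\kappa$ has an $\varepsilon$-trap on $\mathbb R^n$.*

*Proof of (a).* We may assume that $a=1$ and $x=0$. Let $x'$ maximize $J$ on $\mathbb B$. By quasi-concavity, $\nabla J(\xi)\cdot(\xi-x')\le0$ for almost every $\xi\in\mathbb B$. Since $\int_{\partial\mathbb B}J(s)\,s\,ds=0$, the divergence theorem gives
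$$\int_{\partial\mathbb B}J\,ds=\int_{\partial\mathbb B}J(s)\,(s-x')\cdot s\,ds=\int_{\mathbb B}\big(nJ(\xi)+\nabla J(\xi)\cdot(\xi-x')\big)\,d\xi\le n\,\mu(\mathbb B).$$
Therefore Proposition 1 yields $\mu(B(z,r))\le(2n+1)\,\mu(\mathbb B)$ for every $z\in\mathbb R^n$.

Now let $B'$ be any ball of radius one, and let $x''$ maximize $J$ on $B'$. The map $\xi\mapsto(1-r)x''+r\xi$ sends $B'$ onto a ball of radius $r$, and by quasi-concavity it does not decrease the value of $J$ on $B'$. Hence $r^n\mu(B')\le(2n+1)\,\mu(\mathbb B)$, which is the assertion. ∎

Part (b) is proved in Section 5.4. For $p\ge n-\frac12$, we put $c_{n,p}:=1$. The two theorems then verify Assumption 1 without any knowledge of a suitable radius.

**Corollary 1.** *Let $p>n-1$, let $J\in\mathcal J_p$ be smooth, let $a>0$, and put $l_*:=c_{n,p}\max\bar J_a$.*

*(a) Assumption 1 holds for every $l_0\in(0,l_*)$, and hence so does the conclusion (6).*

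*(b) If $0<l_0<l_1<l_*$, then there is $\delta>0$ such that Assumption 1 holds with the levels $l_0<l_1$ for $J+R$, whenever $R$ is smooth and $\sup|R|\le\delta$.*

*Proof.* Positive superlevel sets of $\bar J_a$ are compact, so (a) follows from Theorems 1(a) and 2(a).

For (b), fix $0<\delta_0<\min\{l_0,\,l_*-l_1\}$. On the compact set $\{l_0-\delta_0\le\bar J_a\le l_1+\delta_0\}$, we have $|\nabla\bar J_a|\ge g$ for some $g>0$. By (3), $|\bar R_a|\le\delta$ and $|\nabla\bar R_a|\le n\delta/a$. Thus any $\delta<\min\{\delta_0,\,ag/n\}$ works. ∎

**Remark 1.** Part (b) places no bound on the derivatives of $R$, so $J+R$ may have arbitrarily many local maxima. In the other direction, let $x$ be a trap from Theorem 2(b) for the ball. Then Assumption 1 fails whenever $l_0\le\bar J_a(x)<l_*$, although $J$ has only one critical point. Every solution of the gradient flow of $\bar J_a$ that starts in $O$ at a value above $\varepsilon\bar J_a(x)$ remains in $O$.

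**Remark 2.** Theorem 2(a) bounds the value of an undesired critical point. It does not decide whether such a point exists for $n-1<p<n-\frac12$, and we do not claim that $c_{n,p}$ is optimal. As in [13], all guarantees concern the values of $\bar J_a$ rather than those of $J$.

## 5 Examples

### 5.1 Thin objective functions

Fix a kernel $\kappa$ and orthonormal coordinates $(t,y)\in\mathbb R\times\mathbb R^m$. The marginal
$$w(y):=\int_{\mathbb R}\kappa(t,y)\,dt$$
is a probability density which is bounded by a multiple of $(1+|y|)^{-n}$.

Let $G\in\mathcal J_p$ be such that $\rho(t):=\int_{\mathbb R^m}G(t,y)\,dy$ is finite for every $t$. For $L,\lambda>0$, define
$$J(t,y):=\lambda^{-m}G(t/L,\,y/\lambda),\qquad F_{L,\lambda}(t,y):=\bar J^\kappa(Lt,-y).\tag{9}$$
Then $J\in\mathcal J_p$. Since $F_{L,\lambda}$ and $\bar J^\kappa$ differ by a linear change of variables, it suffices to find traps of $F_{L,\lambda}$.

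**Lemma 1.** *For fixed $\lambda$, as $L\to\infty$, the function $F_{L,\lambda}$ converges uniformly on $\mathbb R^n$ to*
$$F_\lambda(t,y):=\int_{\mathbb R^m}G(t,\zeta)\,w(y+\lambda\zeta)\,d\zeta\ \le\ \|w\|_\infty\,\rho(t).$$
*For fixed $t$, as $\lambda\to0$, the following hold.*

*(i) $F_\lambda(t,y)\to\rho(t)w(y)$ at every Lebesgue point $y$ of $w$.*

*(ii) $\sup_yF_\lambda(t,y)\to\|w\|_\infty\,\rho(t)$.*

*(iii) If $\bar w$ is continuous and $w\le\bar w$ almost everywhere, then $\limsup F_\lambda(t,y)\le\rho(t)\bar w(y)$ for every $y$.*

*Proof.* We have
$$F_{L,\lambda}(t,y)=\lambda^{-m}\int G\big(t+t'/L,\,(y'-y)/\lambda\big)\,\kappa(t',y')\,dt'\,dy'.$$
Since $G$ is bounded and uniformly continuous, dropping $t'/L$ causes an error which tends to zero uniformly. The substitution $y'=y+\lambda\zeta$ then gives $F_\lambda$.

At a Lebesgue point $y$, the uniformly bounded functions $\zeta\mapsto w(y+\lambda\zeta)$ converge to $w(y)$ locally in $L^1$. This proves (i), because $G(t,\cdot)$ is bounded and integrable. Statement (ii) follows from (i) and the upper bound on $F_\lambda$. For (iii), replace $w$ by $\min\{\bar w,\|w\|_\infty\}$ and use dominated convergence. ∎

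In each application, we first choose $\lambda$ small and then $L$ large.

### 5.2 Example 1: traps under a convex constraint

Let $P$ be the set of Lebesgue points of $w$ at which $w$ is positive. Its closure contains the projection of the support of $\kappa$ to $\mathbb R^m$.

**Lemma 2.** *Let $p=m+q$ with $q>0$. Suppose that one of the following conditions holds.*

*(i) The set $P$ is unbounded.*

*(ii) There are $y_*\in\overline P$, $\alpha>q$, and $K>0$ such that $w(y)\le K|y-y_*|^\alpha$ almost everywhere.*

*Then, for every $\varepsilon\in(0,1)$, there is $J$ of the form (1) such that $\bar J^\kappa$ has an $\varepsilon$-trap on a line segment.*

*Proof.* Fix $v\in P$. We first find $u\in P$, $\theta\in(0,1)$, and a continuous majorant $\bar w$ of $w$ such that
$$\bar w\big((1-\theta)u+\theta v\big)<\varepsilon^2\theta^q\,w(v).\tag{10}$$
In case (i), take a multiple of $(1+|y|)^{-n}$ for $\bar w$, take $\theta=\frac12$, and choose $|u|$ large. In case (ii), take $\bar w(y)=K|y-y_*|^\alpha$ and choose $u\in P$ with $|u-y_*|\le\theta$. The left-hand side of (10) is then $O(\theta^\alpha)$, so (10) holds for small $\theta$.

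Now apply (9) to
$$G(t,y)=(\delta^2+t^2+|y|^2)^{-p/2},\qquad\text{for which}\qquad\rho(t)=K_0\,(\delta^2+t^2)^{-q/2}.\tag{11}$$
Here $K_0>0$ does not depend on $\delta$, and the resulting $J$ is a positive multiple of a function of the form (1). By (10), for small $\delta>0$ we have
$$\rho(0)w(u)>\rho(1)w(v),\qquad\rho(\theta)\,\bar w\big((1-\theta)u+\theta v\big)<\varepsilon^2\rho(1)w(v).$$
Put $f(t):=F_{L,\lambda}\big(t,(1-t)u+tv\big)$. By Lemma 1, we can choose $\lambda$ and $L$ such that
$$f(0)>f(1),\qquad f(\theta)<\varepsilon^2f(1).$$

Let $t_0$ be the largest $t\in[0,\theta]$ with $f(t)=\varepsilon f(1)$. Then $f\le f(t_0)$ on $[t_0,\theta]$ and $f(\theta)<\varepsilon f(t_0)$. Hence $t_0$ gives an $\varepsilon$-trap on the segment parametrized by $[t_0,1]$, with $O$ parametrized by $[t_0,\theta)$. ∎

*Proof of Theorem 1(b).* By (2), we may assume that $p=m+q$ with $0<q<\frac12$.

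If the support of $\kappa$ is unbounded, then one of the coordinates is unbounded on it. We take a different coordinate as $t$, and condition (i) of Lemma 2 holds.

If the support is bounded, let $\xi_*$ be one of its points of maximal norm. Choose the $t$-axis orthogonal to $\xi_*$, so that $\xi_*=(0,y_*)$ with $y_*\in\overline P$. The support lies in $B(0,|y_*|)$, and so, almost everywhere,
$$w(y)\le2\|\kappa\|_\infty\sqrt{(|y_*|^2-|y|^2)_+}\le2\|\kappa\|_\infty\sqrt{2|y_*|\,|y-y_*|}.$$
Thus condition (ii) holds with $\alpha=\frac12$.

It remains to construct the half-space for the ball. We may assume that $a=1$, and we again use (11). Now $w$ is uniformly continuous, and $G(t,\cdot)\le G(0,\cdot)$. Therefore $F_\lambda$ converges uniformly on $\mathbb R^n$ to a positive multiple of the function (4), which we denote by $F$.

Put $\beta:=\frac12(\frac12-q)>0$. For small $\theta>0$, define $\delta\in(0,1)$ by $\delta^{-q}\sqrt\theta=\theta^\beta$, and set
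$$C:=\{t\ge1+y_1-\theta\},\qquad O:=C\cap\{1+y_1<2\theta\}.$$
On $\overline O$ we have $1-|y|^2\le4\theta$, and hence $F\le2\theta^\beta$. At the point of $O$ with $t=0$ and $y=(\theta-1,0,\dots,0)$, we have $F\ge\theta^\beta$. On the boundary of $O$ relative to $C$ we have $t\ge\theta$, and hence $F\le2\theta^{2\beta}$. Finally, $(1,0)\in C$ and $F(1,0)\ge\frac12$.

For small $\theta$, both inequalities of Definition 1 therefore hold for $F$ with a positive margin. They persist for $F_{L,\lambda}$ with suitable $\lambda$ and $L$. Any maximizer of $F_{L,\lambda}$ on $\overline O$ then lies in $O$ and is an $\varepsilon$-trap. ∎

### 5.3 Example 2: exact thresholds for other kernels

For a kernel $\kappa$, let $p(\kappa)$ be the infimum of all $p>0$ such that $\bar J^\kappa$ is quasi-concave for every $J\in\mathcal J_p$. Theorem 1 says that $p(\kappa)\ge n-\frac12$ for every kernel, with equality for the ball. By affine invariance, equality also holds for ellipsoids.

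For $\beta\ge0$, let $\kappa_\beta$ be the kernel on $(-1,1)^n$ which is proportional to $\prod_i(1-\xi_i^2)^\beta$. The sinusoidal design in [14] produces $\kappa_{1/2}$.

**Proposition 2.** *We have $p(\kappa_\beta)=n(1+\beta)$. Every kernel with unbounded support has $p(\kappa)=\infty$.*

*Proof.* The second assertion follows from Lemma 2(i), as in the preceding proof.

For the first, let $\xi_*=(1,\dots,1)$ and choose the $t$-axis orthogonal to $\xi_*$, so that $\xi_*=(0,y_*)$ in the new coordinates. Every point $\xi=(t,y)$ of the cube satisfies
$$|\xi-\xi_*|\le\sum_i(1-\xi_i)=\xi_*\cdot(\xi_*-\xi)\le\sqrt n\,|y-y_*|.$$
Since $\kappa_\beta(\xi)=O(|\xi-\xi_*|^{n\beta})$, it follows that $w(y)=O(|y-y_*|^{1+n\beta})$. Lemma 2(ii) and (2) give $p(\kappa_\beta)\ge n(1+\beta)$.

For the converse, we use the Borell–Brascamp–Lieb inequality [2], [3] in the following form. If $H\ge0$ is a function on $\mathbb R^n\times\mathbb R^n$ and $H^{-1/n}$ is convex with values in $(0,\infty]$, then $x\mapsto\int H(x,\xi)\,d\xi$ is quasi-concave. Let $p=n(1+\beta)$, $J\in\mathcal J_p$, and $H(x,\xi)=J(x+\xi)\kappa_\beta(\xi)$. The hypothesis follows from (5) with $\alpha=n\beta$ and the concave function $\ell(\xi)=\prod_i(1-\xi_i^2)^{1/n}$. ∎

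| Kernel | $p(\kappa)$ |
|---|---|
| uniform on a ball [13] | $n-\frac12$ |
| uniform on a cube | $n$ |
| product of semicircle densities [14] | $3n/2$ |
| Gaussian | $\infty$ |

This comparison concerns quasi-concavity, and hence safety under convex constraints. It does not rank the kernels for the unconstrained problem.

### 5.4 Example 3: traps without constraints

For $p<n-1$, a ridge can lose height and still gain mass per unit length by becoming wider. An average that is broader than the ridge registers only the mass.

*Proof of Theorem 2(b).* For $0<\delta<1$, let $G=V^{-p}$ with
$$V(t,y):=\sqrt{\delta^2+t^2}+\delta\exp\!\big(\sqrt{1+|y|^2}-t\big).$$
The function $V$ is positive, real-analytic, and coercive, and its Hessian is positive definite. Thus $G\in\mathcal J_p$ has exactly one critical point, and so does $J$ in (9).

The function $\rho$ is finite and locally bounded. With positive constants $K_1,K_2$ that do not depend on $\delta$, we have
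$$\rho(0)=K_1\delta^{-p},\qquad\rho(\pm1)\le\int_{\mathbb R^m}\big(1+\delta e^{|y|-1}\big)^{-p}\,dy\le K_2\big(1+\log(1/\delta)\big)^m.$$
The last bound follows by splitting the integral at $|y|=1+\log(1/\delta)$. Fix $\delta$ so small that $\rho(\pm1)<\varepsilon\rho(0)$.

For $T>1$, we have $V(T,y)\le T+2$ whenever $1+|y|^2\le T^2$. Hence $\rho(T)$ is at least a positive constant times $(T^2-1)^{m/2}(T+2)^{-p}$, which tends to infinity because $p<m$. Fix $T$ such that $\sup_{|t|\le1}\rho(t)<\varepsilon\rho(T)$.

Put $S(t):=\max_yF_{L,\lambda}(t,y)$. By Lemma 1, we can choose $\lambda$ and $L$ such that
$$S(\pm1)<\varepsilon S(0),\qquad\sup_{|t|\le1}S(t)<\varepsilon S(T).$$
Since $F_{L,\lambda}$ vanishes at infinity, it attains its maximum on the slab $\{|t|\le1\}$. By the two inequalities, a maximizer lies in $O:=\{|t|<1\}$ and is an $\varepsilon$-trap on $\mathbb R^n$. ∎

## 6 Conclusions and outlook

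For objective functions in $\mathcal J_p$ with $p\ge n-\frac12$, the assumption behind the stability theorem of [13] holds for every radius, and the ball average has no undesired stationary points under any convex constraint. No kernel in our class extends the latter property to a smaller exponent. Without constraints, the ball still guarantees a fixed fraction of the optimal averaged value for $p>n-1$, and no kernel in our class does so for $p<n-1$.

We have not determined whether the unconstrained ball average can have undesired critical points for $n-1\le p<n-\frac12$. At $p=n-1$, even a constant-factor bound remains open, because $c_{n,p}$ tends to zero there. This endpoint is of interest for source seeking, since it corresponds to inverse-square decay in three dimensions.

## Appendix A Proof of Proposition 1

Let $q$, $r$, and $\chi$ be as in Proposition 1. Section A.1 states the localization lemma, Section A.2 proves an inequality on the real line, and Section A.3 combines the two.

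### A.1 Reduction to a line

**Lemma 3** (Lovász and Simonovits [9]; see also [4, Lemma 9]). *Let $f_1,f_2$ be lower semicontinuous integrable functions on $\mathbb R^n$ with positive integrals. Then there are $x_0,x_1\in\mathbb R^n$ and an affine function $\ell\colon[0,1]\to[0,\infty)$ such that*
$$\int_0^1f_i\big((1-u)x_0+ux_1\big)\,\ell(u)^{n-1}\,du>0\qquad\text{for }i=1,2.$$

A *needle* is a bounded function $\rho$ on a line with the following properties: it is positive and continuous on a bounded open interval, it vanishes elsewhere, and $W:=\rho^{-1/q}$ is convex with values in $(0,\infty]$. We write $\nu$ for the measure on the line which has density $\rho$ with respect to arc length.

Suppose that $J\in\mathcal J_{m+q}$ and that $x_0\ne x_1$ in Lemma 3. Then, by (5), the function $\ell^mJ$ on the open segment from $x_0$ to $x_1$ is a needle.

### A.2 Comparison of two intervals

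**Lemma 4.** *Let $\rho$ be a needle on $\mathbb R$. Let $I=[-h,h]$ and $I'=[t-d,t+d]$, where $h,d>0$ and $t\in\mathbb R$. Put $\rho_\pm:=\rho(\pm h)$. Suppose that $\rho_+\ge\rho_-$ and that some $\gamma\in\mathbb R$ satisfies*
$$\gamma\ge\max\big\{q\,(d^2-h^2),\ \tfrac12(d^2-h^2)\big\},\tag{12}$$
$$h\,t\,(\rho_+-\rho_-)+\gamma\,(\rho_++\rho_-)<0.\tag{13}$$
*Then the following hold.*

*(i) The function $\rho$ is nondecreasing on $(-\infty,-h]$.*

*(ii) If $d\ge h$, then $t+d\le h$.*

*(iii) If $d\le h$ or $q=\frac12$, then $\nu(I')\le\nu(I)$.*

*Proof.* After dividing lengths by $h$ and $\gamma$ by $h^2$, we may assume that $h=1$. By (13), we have $\rho_+>0$, and
$$\tau t<-\gamma,\qquad\text{where}\quad\tau:=\frac{\rho_+-\rho_-}{\rho_++\rho_-}\in[0,1].\tag{14}$$
The convex function $W$ is finite at $1$ and satisfies $W(1)\le W(-1)$. Hence it is nonincreasing on $(-\infty,-1]$, which proves (i). Moreover,
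$$\rho\le\rho_-\ \text{ on }(-\infty,-1],\qquad\rho\ge\rho_-\ \text{ on }I.\tag{15}$$

If $d\ge1$, then (12) and (14) give $\tau t<-\frac12(d^2-1)\le0$. Thus $t<0$ and $t\le\tau t$. It follows that $t+d<1-\frac12(d-1)^2$, which proves (ii).

We turn to (iii). Suppose first that $d\le1$ and $t+d\le1$. Then $I'\setminus I$ lies to the left of $-1$ and has no greater length than $I\setminus I'$, so (15) gives the assertion. The remaining cases are
$$q=\tfrac12,\qquad\text{or}\qquad q<\tfrac12,\quad d\le1,\quad t>1-d\ge0.\tag{16}$$

Define $\sigma\in[0,1]$ by
$$\frac{1-\sigma}{1+\sigma}=\Big(\frac{\rho_-}{\rho_+}\Big)^{1/(2q)}.$$

**Claim 1.** *In both cases of (16), we have $2\sigma t<1-d^2$.*

*Proof of Claim 1.* If $q=\frac12$, then $\sigma=\tau$, and the claim follows from (12) and (14).

In the second case, we have $\tau\ge2q\sigma$. For $\sigma=1$, this holds because $\tau=1$. For $\sigma<1$, it follows from $\tau=\tanh(2q\operatorname{artanh}\sigma)$ and the concavity of $\tanh$ on $[0,\infty)$. Since $t>0$, we obtain
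$$2q\sigma t\le\tau t<-\gamma\le q\,(1-d^2).\qquad\square$$

Consider the affine function $A(u):=1+\sigma^2-2\sigma u$. By Claim 1,
$$A(\pm1)=(1\mp\sigma)^2,\qquad A(t\pm d)>(d\mp\sigma)^2.\tag{17}$$

If $\sigma=1$, then $A(t+d)>0$ means that $t+d<1$. Also $\rho_-=0$, so $\rho$ vanishes to the left of $-1$. Hence $\nu(I'\setminus I)=0$, and (iii) holds.

Now let $\sigma<1$. By (17), $A$ is positive on $I$ and on $I'$. By the definition of $\sigma$, we may multiply $\rho$ by a positive constant so that $W(\pm1)=A(\pm1)$. Convexity gives $W\le A$ on $I$ and $W\ge A$ outside $I$. It therefore suffices to prove that
$$\int_{I'\setminus I}A^{-q}\,du\le\int_{I\setminus I'}A^{-q}\,du.\tag{18}$$

On any interval $[u_1,u_2]$ where $A$ is positive, we have
$$\int_{u_1}^{u_2}A^{-1/2}\,du=\frac{2(u_2-u_1)}{\sqrt{A(u_1)}+\sqrt{A(u_2)}}.$$
Together with (17), this gives
$$\int_{I'}A^{-1/2}\,du\le\frac{4d}{d+\sigma+|d-\sigma|}\le2=\int_IA^{-1/2}\,du.$$
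Subtracting the integral over $I\cap I'$ proves (18) with the exponent $\frac12$ in place of $q$. This settles the first case of (16).

In the second case, $t-d>-1$, so $I'\setminus I$ lies to the right of $1$. Thus $A\le A(1)$ on $I'\setminus I$, whereas $A\ge A(1)$ on $I$. Consequently,
$$\int_{I'\setminus I}A^{-q}\le A(1)^{\frac12-q}\int_{I'\setminus I}A^{-1/2}\le A(1)^{\frac12-q}\int_{I\setminus I'}A^{-1/2}\le\int_{I\setminus I'}A^{-q}.$$
This proves (18) and the lemma. ∎

### A.3 Proof of Proposition 1

The case $z=0$ is trivial because $r\le1$. Let $z\ne0$, and write $J=V^{-p}$ with $p=m+q$.

*Step 1: reduction to a strict inequality.* For $\epsilon>0$, put
$$J_\epsilon(x):=\max\{V(x)+\epsilon\,z\cdot x,\ V(x)/2\}^{-p}.$$
Then $J_\epsilon\in\mathcal J_p$, and $J_\epsilon\to J$ locally uniformly as $\epsilon\to0$. Moreover, $(J_\epsilon(s)-J(s))\,(z\cdot s)<0$ whenever $z\cdot s\ne0$. By (3), the function $J_\epsilon$ satisfies the hypothesis of the proposition with strict inequality. Since (7) passes to the limit, we may assume that
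$$z\cdot\nabla\bar J_1(0)<0.\tag{19}$$

*Step 2: localization.* Suppose that (7) is false. For $0<\delta<1$, put
$$\Sigma:=\{1\le|x|\le1+\delta\},\qquad\psi:=\mathbf 1_{B(0,1+\delta)}+\frac{\chi}{\delta-\delta^2}\,\mathbf 1_\Sigma .$$
As $\delta\to0$, the integral $\int\psi\,d\mu$ tends to the right-hand side of (7). Fix $\delta$ such that $\mu(B(z,r))>\int\psi\,d\mu$. By (19), there is $\theta_1\in(0,1)$ such that $\theta_1|z|\le\delta^2$ and $\mu(B(\theta_1z,1))<\mu(\mathbb B)$.

The functions
$$f_1:=J\cdot\big(\mathbf 1_{\operatorname{int}B(z,r)}-\psi\big),\qquad f_2:=J\cdot\big(\mathbf 1_{\operatorname{int}\mathbb B}-\mathbf 1_{B(\theta_1z,1)}\big)$$
are lower semicontinuous and integrable, and their integrals are positive. They are never both positive at the same point, because $\psi\ge1$ on $\mathbb B$. Hence Lemma 3 gives two distinct points, and therefore a needle such that
$$\nu(B(z,r))>\int\psi\,d\nu,\qquad\nu(B(\theta_1z,1))<\nu(\mathbb B).\tag{20}$$

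*Step 3: a point of descent.* The function $\Phi(\theta):=\nu(B(\theta z,1))$ is continuous, and $\Phi(0)>\Phi(\theta_1)\ge0$. Let $D$ be the set of all $\theta$ for which the line of the needle meets the interior of $B(\theta z,1)$. It is an open interval containing $0$, and $\Phi$ vanishes outside $D$.

On $D$, the two endpoints of the chord are real-analytic functions of $\theta$. Each of them is either constant or meets an end of the needle only at isolated values of $\theta$. Thus $\Phi$ is locally Lipschitz on $D$, and apart from isolated points its derivative is obtained by differentiating the limits of integration. Since $\Phi(\theta_1)<\Phi(0)$, there is $\theta\in D\cap(0,\theta_1)$ at which this rule applies and $\Phi'(\theta)<0$. Put $x:=\theta z$, so that $|x|\le\delta^2$.

*Step 4: the two chords.* Parametrize the line of the needle by $u\mapsto x+c+ue$, where $|e|=1$ and $c\perp e$. Write $z-x=te+c'$ with $c'\perp e$. The balls $B(x,1)$ and $B(z,r)$ cut out the intervals $I=[-h,h]$ and $I'=[t-d,t+d]$, where
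$$h^2=1-|c|^2,\qquad d^2=r^2-|c-c'|^2.$$
Here $h>0$ because $\theta\in D$, and $d>0$ by (20). We choose the sign of $e$ so that $\rho(h)\ge\rho(-h)$.

Put $\gamma:=c\cdot c'$. When the center $x$ moves with velocity $z-x=(1-\theta)z$, the endpoints $\pm h$ move with velocities $t\pm\gamma/h$. Therefore
$$\rho(h)\,(t+\gamma/h)-\rho(-h)\,(t-\gamma/h)=(1-\theta)\,\Phi'(\theta)<0,$$
which is (13).

To verify (12), let $\alpha\in\{q,\frac12\}$. Then $r^2\le4\alpha(1-\alpha)\le1$, and Young's inequality gives
$$\begin{aligned}
\gamma=|c|^2-c\cdot(c-c')&\ge\alpha|c|^2-\frac{|c-c'|^2}{4(1-\alpha)}\\
&=\Big(\alpha-\frac{r^2}{4(1-\alpha)}\Big)+\frac{d^2}{4(1-\alpha)}-\alpha h^2\ \ge\ \alpha\,(d^2-h^2).
\end{aligned}$$
Hence Lemma 4 applies.

*Step 5: contradiction.* If $q=\frac12$ or $d\le h$, then Lemma 4(iii) gives
$$\nu(B(z,r))\le\nu(B(x,1))\le\nu(B(0,1+\delta))\le\int\psi\,d\nu,$$
contrary to (20).

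It remains to consider $q<\frac12$ and $d>h$. Then $\chi=2$, and $t+d\le h$ by Lemma 4(ii). Let $u_0\le-h$ be the left endpoint of the chord cut out by $B(0,1+\delta)$. The points with parameters in $[u_0,u_0+\delta-\delta^2)$ have norm greater than $1+\delta^2$, while those with parameters in $I$ have norm at most $1+\delta^2$. So the former interval lies between $u_0$ and $-h$, and its points belong to $\Sigma$. By Lemma 4(i),
$$\rho(u)\le\frac{\nu(\Sigma)}{\delta-\delta^2}\qquad\text{for every }u\le u_0.$$
The part of $I'$ to the left of $u_0$ has length at most $2d\le2$. The rest of $I'$ lies in $[u_0,h]$, and hence in $B(0,1+\delta)$. We conclude that
$$\nu(B(z,r))\le\nu(B(0,1+\delta))+\frac{2}{\delta-\delta^2}\,\nu(\Sigma)=\int\psi\,d\nu.$$
This again contradicts (20), and Proposition 1 follows. ∎
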